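# A short proof of convergence for adaptive MCMC with online relabeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable AMOR is an adaptive Metropolis algorithm for permutation-invariant targets. Bardenet, Cappé, Fort and Kégl (*Bernoulli* **21** (2015) 1304–1340) gave three theorems about it: stability and convergence of the adapted parameter, a strong law of large numbers, and ergodicity. Their proof combines Hölder estimates for moving Voronoi cells with general theorems on stochastic approximation and adaptive MCMC. We give a short, self-contained proof that needs neither. Continuity of the kernels yields one averaging identity, and one level-crossing argument then gives stability and convergence together. The hypothesis that the critical values of the Lyapunov function are bounded can be dropped. The published statement of the first theorem needs two corrections, to the sign of the penalty and to the compactness of the truncation sets; counterexamples show that both are necessary.

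*Keywords:* adaptive Markov chain Monte Carlo; label switching; perturbed Lyapunov function; stochastic approximation

## 1. Introduction

The posterior distribution of a mixture model is usually unchanged when the components are permuted. A Markov chain Monte Carlo (MCMC) sampler may then move between equivalent modes, and its marginals say little about any single component. This is the *label switching* problem [16]. It also harms the adaptive Metropolis algorithm [11], which learns the covariance of all the modes together. The AMOR algorithm [3], which builds on an idea of Celeux [8], uses the running mean and covariance to relabel each proposal. Its stable version [4] adds a barrier penalty and random truncations.

The analysis of stable AMOR in [4] is long. Its core is a Hölder bound on the volume swept by a Voronoi cell when the parameter moves, obtained by a case analysis in polar coordinates. This bound is transferred to the invariant laws, to the kernels, and to the solutions of the Poisson equation, so that the accumulated noise is a convergent series. Stability is then argued by an induction on an auxiliary trajectory. Convergence and the law of large numbers are deduced from [2] and from Fort, Moulines and Priouret [10]. The closest later work we know, by Fort, Moulines, Schreck and Vihola [17], also assumes Hölder continuous kernels, so applying it would still require the geometric estimate. The elementary account of Laitinen and Vihola [13] works with a common invariant law and does not prove convergence of the parameter.

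Our purpose is to show that no quantitative regularity is needed. At a noncritical level, the Lyapunov function decreases on average by a fixed multiple of the step size. Errors that are small compared with the step size are therefore harmless, whether or not they are summable. To obtain such errors it is enough that the kernels are continuous, and this follows from dominated convergence. A noncritical level can then be crossed upwards only finitely often. This one fact gives the convergence of the Lyapunov function, the finiteness of the number of projections, and stability.

The tools are classical. The martingale decomposition through the Poisson equation is that of [6]. Perturbed Lyapunov functions, and averaging under continuity assumptions, go back to Kushner; see [12]. Poisson solutions whose increments merely tend to zero appear in [1, 5]. Level crossings are used for truncated algorithms by Chen [9]. Our ergodicity proof freezes the kernel for a fixed number of steps, as in [15]. The Lyapunov function comes from [3, 4], and its gradient is found by the envelope principle, as in vector quantization [14]. What is new is the short route to the theorems of [4], together with the corrections.

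Section 2 defines the algorithm and explains the two corrections. Section 3 states the results and Section 4 concludes. Complete proofs are in the Appendix.

## 2. The stable AMOR algorithm

### 2.1. The algorithm

Let $\mathcal P$ be a group of $d\times d$ permutation matrices and $\mathcal P^*=\mathcal P\setminus\{I\}$. Let $\pi$ be a probability density on $\mathbb R^d$, with support $\mathbb X$, such that $\pi(Px)=\pi(x)$ for all $x$ and all $P\in\mathcal P$.

Let $E$ be the space of pairs $(a,A)$ with $a\in\mathbb R^d$ and $A$ a symmetric $d\times d$ matrix, with scalar product $a^Ta'+\operatorname{Trace}(AA')$. For $\theta=(\mu,\Sigma)$ we write $v=\Sigma^{-1}\mu$. The parameter space is the open set
$$
\Theta=\{(\mu,\Sigma)\in E:\ \Sigma\text{ is positive definite and }Pv\ne v\text{ for all }P\in\mathcal P^*\}.
$$
Fix $c>0$, write $\mathcal N(\cdot\,|\,\mu,\Sigma)$ for the Gaussian density, and set
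$$
L_\theta(x)=(x-\mu)^T\Sigma^{-1}(x-\mu),\qquad q_\theta(x,y)=\sum_{P\in\mathcal P}\mathcal N(Py\,|\,x,c\Sigma).
$$
The *relabeling* $R_\theta(x)$ is the point of the orbit $\{Px:P\in\mathcal P\}$ that minimizes $L_\theta$, with ties broken at random. It lies in the Voronoi cell
$$
V_\theta=\{x\in\mathbb R^d: L_\theta(x)\le L_\theta(Px)\text{ for all }P\in\mathcal P\}.
$$
Fix $\alpha>0$. The barrier $b$, the penalty $p$ and the update field $H$ are
$$
b(\theta)=\frac\alpha2\sum_{P\in\mathcal P^*}\frac1{\|(I-P)v\|^2},\qquad
p(\theta)=\alpha\sum_{P\in\mathcal P^*}\frac{(I-P)^T(I-P)v}{\|(I-P)v\|^4},
$$
$$
H(x,\theta)=\Big(x-\mu+p,\ \ (x-\mu)(x-\mu)^T-\Sigma-p\mu^T-\mu p^T\Big).\tag{2.1}
$$

The step sizes satisfy $\gamma_t\sim\gamma_\star t^{-\beta}$, with $\gamma_\star>0$ and $\beta\in(1/2,1]$. The truncation sets $\mathcal K_0\subset\mathcal K_1\subset\cdots$ are Borel subsets of $\Theta$ such that
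$$
\text{every compact subset of }\Theta\text{ is contained in some }\mathcal K_q.\tag{2.2}
$$

**Algorithm 1.** Start from $X_0\in\mathbb X$, $\theta_0\in\mathcal K_0$ and $\psi=0$. For $t=0,1,\dots$:

1. Draw $\tilde X\sim\mathcal N(\cdot\,|\,X_t,c\Sigma_t)$ and put $Y=R_{\theta_t}(\tilde X)$.
2. Put $X_{t+1}=Y$ with probability $1\wedge\dfrac{\pi(Y)\,q_{\theta_t}(Y,X_t)}{\pi(X_t)\,q_{\theta_t}(X_t,Y)}$, and $X_{t+1}=X_t$ otherwise.
3. If the candidate $\theta_t+\gamma_{t+1}H(X_{t+1},\theta_t)$ lies in $\mathcal K_\psi$, take it as $\theta_{t+1}$. Otherwise make a *projection*: put $\theta_{t+1}=\theta_0$ and increase $\psi$ by one.

We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. Thus $X_t\in\mathbb X$ and $\theta_t\in\Theta$ for all $t$.

### 2.2. Two corrections

*The sign of the penalty.* Equations (3.2) and (3.3) of [4] give (2.1) with $-p$ in place of $p$. That sign pushes the parameter up the barrier. The gradient identity stated in Lemma A.2 of [4], on which the analysis there rests, holds for the sign in (2.1).

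*The truncation sets.* The algorithm and Theorem 3.2 of [4] call for compact sets. However, formula (3.4) there defines them as
$$
\mathcal K_q=\{\theta\in\Theta:\ \|(I-P)v\|\ge\delta_q\text{ for all }P\in\mathcal P^*\},\qquad\delta_q\downarrow0.\tag{2.3}
$$
These sets satisfy (2.2) but are unbounded. Intersecting them with $\{\|\mu\|+\|\Sigma\|+\|\Sigma^{-1}\|\le N_q\}$, where $N_q\uparrow\infty$, gives compact sets that satisfy (2.2). We treat both choices.

Proposition 3.5 shows that stability is false if either correction is omitted. The law of large numbers and the ergodicity theorem need no correction, and our versions contain them as printed.

## 3. Convergence results

**Assumption 1.** The $\mathcal P$-invariant density $\pi$ is bounded, and $\mathbb X$ is compact.

Let $\mathcal B$ be the Banach space of bounded measurable functions on $\mathbb X$. For $\theta\in\Theta$, $x,y\in\mathbb X$ and $f\in\mathcal B$, define
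$$
\pi_\theta=|\mathcal P|\,\mathbf 1_{V_\theta}\,\pi,\qquad
k_\theta(x,y)=q_\theta(x,y)\wedge\frac{\pi(y)}{\pi(x)}\,q_\theta(y,x),
$$
$$
P_\theta f(x)=f(x)+\int_{\mathbb X\cap V_\theta}\big(f(y)-f(x)\big)\,k_\theta(x,y)\,dy.
$$
We regard $P_\theta$ and $\pi_\theta$ as operators on $\mathcal B$, with the operator norm; $\pi_\theta$ maps $f$ to the constant $\pi_\theta(f)=\int f\pi_\theta$. Let $\mathcal F_t=\sigma(X_s,\theta_s:s\le t)$.

**Proposition 3.1.** *Under Assumption 1:*

1. *Given $\mathcal F_t$, the law of $X_{t+1}$ is $P_{\theta_t}(X_t,\cdot)$. Each $\pi_\theta$ is a probability density, invariant for $P_\theta$.*
2. *The maps $\theta\mapsto\pi_\theta$ and $\theta\mapsto P_\theta$ are norm continuous on $\Theta$.*
3. *For each compact $K\subset\Theta$ there is $\rho\in(0,1]$ such that $\|P_\theta^n-\pi_\theta\|\le2(1-\rho)^n$ for all $\theta\in K$ and $n\ge1$.*

The mean field, its set of zeros, and the Lyapunov function are
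$$
h(\theta)=\pi_\theta\big(H(\cdot,\theta)\big),\qquad\mathcal L=\{\theta\in\Theta:h(\theta)=0\},
$$
$$
w(\theta)=-\int\log\mathcal N(x\,|\,\theta)\,\pi_\theta(x)\,dx+b(\theta).
$$
Lemma A.2 shows that $\mathcal L$ is the set of critical points of $w$, and that the level sets $\mathcal W_M=\{\theta\in\Theta:w(\theta)\le M\}$ are compact.

**Assumption 2.** The set $w(\mathcal L)$ has empty interior.

In [4] it is also assumed that $w(\mathcal L)$ is bounded above. We do not need this.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and let the sets $\mathcal K_q$ be compact. Then, almost surely:*

1. *There are finitely many projections, and $(\theta_t)$ stays in some $\mathcal W_M$.*
2. *$w(\theta_t)$ converges to some $w^\star\in w(\mathcal L)$, and the distance from $\theta_t$ to $\mathcal L_{w^\star}=\{\theta\in\mathcal L:w(\theta)=w^\star\}$ tends to zero.*

*Without compactness of the $\mathcal K_q$, and in particular for (2.3), the number of projections is still almost surely finite, and (1) and (2) hold almost surely outside the event $\{w(\theta_t)\to+\infty\}$.*

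We now turn to the samples. Let $\Omega_{\rm st}$ be the event that $(\theta_t)$ stays in some compact subset of $\Theta$. It contains $\{\theta_t\to\theta^\star\}$ for every $\theta^\star\in\Theta$. The next two theorems need neither Assumption 2 nor compactness of the $\mathcal K_q$. They hold for any continuous field $H:\mathbb X\times\Theta\to E$, and so for either sign of the penalty.

**Theorem 3.3.** *Let Assumption 1 hold and let $f\in\mathcal B$. Almost surely on $\Omega_{\rm st}$,*
$$
\frac1T\sum_{t=1}^T\big(f(X_t)-\pi_{\theta_{t-1}}(f)\big)\longrightarrow0.
$$
*In particular, for $\theta^\star\in\Theta$, we have $T^{-1}\sum_{t=1}^Tf(X_t)\to\pi_{\theta^\star}(f)$ almost surely on $\{\theta_t\to\theta^\star\}$.*

**Theorem 3.4.** *Let Assumption 1 hold and let $A\subset\Omega_{\rm st}$ belong to $\sigma(\bigcup_t\mathcal F_t)$. Then*
$$
\lim_{t\to\infty}\ \sup_{\|f\|_\infty\le1}\big|\mathbb E\big[(f(X_t)-\pi_{\theta_t}(f))\mathbf 1_A\big]\big|=0.
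$$
*In particular, for $\theta^\star\in\Theta$ and $A=\{\lim_s\theta_s=\theta^\star\}$,*
$$
\lim_{t\to\infty}\ \sup_{\|f\|_\infty\le1}\big|\mathbb E[f(X_t)\mathbf 1_A]-\pi_{\theta^\star}(f)\,\mathbb P(A)\big|=0.
$$

If $f$ is $\mathcal P$-invariant, then $\pi_\theta(f)=\pi(f)$ for all $\theta$, by Lemma A.1. Under the hypotheses of Theorem 3.2, both $T^{-1}\sum_{t\le T}f(X_t)$ and $\mathbb E f(X_t)$ then tend to $\pi(f)$, whether or not $\theta_t$ converges. This recovers the remarks that accompany the two theorems in [4].

The last statement justifies Section 2.2. It is not used in the proofs of the theorems.

**Proposition 3.5.**

1. *Let Assumption 1 hold with $\mathcal P\ne\{I\}$, and replace $p$ by $-p$ in (2.1). For all large $\alpha$, the mean field has no zero and $\mathbb P(\Omega_{\rm st})=0$.*
2. *With the field (2.1) and the sets (2.3), there is an example in which Assumption 1 holds, $w(\mathcal L)$ is finite, and $\mathbb P(\Omega_{\rm st})<1$.*

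## 4. Conclusion

The convergence of stable AMOR rests on three facts. The kernels are continuous in the parameter, they mix uniformly on compact sets, and the mean field is a preconditioned negative gradient of a function with compact level sets. The only geometry needed is that ties in the relabeling have measure zero. Of the step sizes we use only $\sum\gamma_t=\infty$, $\sum\gamma_t^2<\infty$ and $\gamma_{t+1}/\gamma_t\to1$. The argument gives no rate of convergence, and estimates like those of [4] may still be useful for that purpose.

## Appendix: Proofs

Assumption 1 is in force, and $\Delta$ is a bound for $\|x\|$ on $\mathbb X$. We use three textbook facts:

- A martingale that is bounded in $L^2$ converges almost surely.
- If $A\in\sigma(\bigcup_t\mathcal F_t)$, then $\mathbb P(A\,|\,\mathcal F_t)\to\mathbf 1_A$ in $L^1$ (Lévy).
- If $\sum_tx_t$ converges, then $T^{-1}\sum_{t\le T}t\,x_t\to0$ (Kronecker).

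### A.1. Preliminary results

**Lemma A.1.** *Let $\theta\in\Theta$.*

1. *As $\theta'\to\theta$, $\mathbf 1_{V_{\theta'}}\to\mathbf 1_{V_\theta}$ almost everywhere.*
2. *If $Z$ has density $g$, then $R_\theta(Z)$ has density $\mathbf 1_{V_\theta}(y)\sum_Pg(Py)$. In particular, $R_\theta$ maps the law $\pi$ to $\pi_\theta$.*

*Proof.* For $P\ne Q$, the polynomial $L_\theta(Px)-L_\theta(Qx)$ has linear part $2(Q^Tv-P^Tv)^Tx$, which is nonzero because $QP^Tv\ne v$. Its zero set is therefore null. So for almost every $x$ the numbers $L_\theta(Px)$, $P\in\mathcal P$, are distinct. Their order is unchanged for $\theta'$ near $\theta$, which gives (1).

For such $x$ and any bounded measurable $\varphi$, we have $\varphi(R_\theta(x))=\sum_P(\varphi\mathbf 1_{V_\theta})(Px)$. Integrating against $g$ and substituting $y=Px$ gives (2). ∎

### A.2. Proof of Proposition 3.1

(1) By Lemma A.1, $\pi_\theta$ is a probability density, and the relabeled proposal from $x$ has density $\mathbf 1_{V_\theta}q_\theta(x,\cdot)$. Multiplying by the acceptance probability gives $\mathbf 1_{V_\theta}k_\theta(x,\cdot)$, so the transition kernel is $P_\theta$. Invariance holds because $\pi_\theta(x)\mathbf 1_{V_\theta}(y)k_\theta(x,y)$ is symmetric in $(x,y)$.

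(2) Let $\theta'\to\theta$. By Lemma A.1 and dominated convergence, $\mathbf 1_{V_{\theta'}}\to\mathbf 1_{V_\theta}$ in $L^1(\mathbb X)$. Hence $\pi_{\theta'}\to\pi_\theta$.

The function $q_\theta(x,y)$ is positive and jointly continuous, so $\epsilon=\sup_{\mathbb X^2}|\log(q_{\theta'}/q_\theta)|$ tends to zero. Since $e^{-\epsilon}k_\theta\le k_{\theta'}\le e^{\epsilon}k_\theta$ and $k_\theta\le q_\theta$ is bounded, $k_{\theta'}\to k_\theta$ uniformly on $\mathbb X^2$. Therefore
$$
\|P_{\theta'}-P_\theta\|\le2\sup_{x\in\mathbb X}\int_{\mathbb X}\big|\mathbf 1_{V_{\theta'}}(y)k_{\theta'}(x,y)-\mathbf 1_{V_\theta}(y)k_\theta(x,y)\big|\,dy\longrightarrow0.
$$

(3) Let $a>0$ be the minimum of $q_\theta(x,y)$ on $K\times\mathbb X^2$. Then $k_\theta(x,y)\ge a\pi(y)/\|\pi\|_\infty$. With $\rho=a/(|\mathcal P|\,\|\pi\|_\infty)$, the kernel $P_\theta-\rho\pi_\theta$ is thus nonnegative, with mass $1-\rho$. By invariance, $P_\theta^n-\pi_\theta=(P_\theta-\rho\pi_\theta)^n(\mathrm{Id}-\pi_\theta)$, and the bound follows. ∎

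### A.3. The Lyapunov function

Let $G_\theta(a,A)=(\Sigma^{-1}a,\ \tfrac12\Sigma^{-1}A\Sigma^{-1})$. This is a positive definite operator on $E$.

**Lemma A.2.** *The field $h$ is continuous, $w$ is $C^1$ with $\nabla w=-G_\theta h$, and each $\mathcal W_M$ is compact. In particular, $D=-\langle\nabla w,h\rangle$ is continuous and nonnegative, and it vanishes exactly on $\mathcal L$.*

*Proof.* Continuity of $h$ follows from Proposition 3.1(2). Put $\ell_\theta=-\log\mathcal N(\cdot\,|\,\theta)$ and $w_0(\theta)=\pi_\theta(\ell_\theta)$, so that $w=w_0+b$.

Since $\ell_\theta(R_\theta(x))\le\ell_\theta(R_{\theta'}(x))$, Lemma A.1(2) gives $\pi_\theta(\ell_\theta)\le\pi_{\theta'}(\ell_\theta)$ for all $\theta,\theta'$. Hence
$$
\pi_{\theta'}(\ell_{\theta'}-\ell_\theta)\ \le\ w_0(\theta')-w_0(\theta)\ \le\ \pi_\theta(\ell_{\theta'}-\ell_\theta).
$$
Let $\theta'\to\theta$. By Taylor's formula, uniformly on $\mathbb X$, and because $\pi_{\theta'}\to\pi_\theta$, both bounds equal $\langle\pi_\theta(\nabla_\theta\ell_\theta),\theta'-\theta\rangle+o(\|\theta'-\theta\|)$. So $\nabla w_0(\theta)=\pi_\theta(\nabla_\theta\ell_\theta)$.

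Direct differentiation, using $db=-p^Tdv$ and $dv=\Sigma^{-1}(d\mu-d\Sigma\,v)$, gives
$$
\nabla_\theta\ell_\theta(x)=-G_\theta\big(x-\mu,\ (x-\mu)(x-\mu)^T-\Sigma\big),\qquad
\nabla b=-G_\theta\big(p,\ -p\mu^T-\mu p^T\big).\tag{A.1}
$$
Thus $\nabla w=-G_\theta h$, which is continuous.

For compactness we bound the variance from below, as in [4]. Let $m_\theta$ and $S_\theta$ be the mean and covariance of $\pi_\theta$. Under $\pi_\theta$, the coordinate along any unit vector has a density bounded by $C_0=|\mathcal P|\,\|\pi\|_\infty(2\Delta)^{d-1}$. With probability at least $1/2$, it is therefore at distance at least $1/(4C_0)$ from its mean. So $S_\theta\succeq\lambda I$ with $\lambda=1/(32C_0^2)$. If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $\Sigma$, then
$$
2w_0(\theta)\ \ge\ \log\det\Sigma+\operatorname{Trace}(\Sigma^{-1}S_\theta)+L_\theta(m_\theta)\ \ge\ \sum_i\Big(\log\lambda_i+\frac\lambda{\lambda_i}\Big)+L_\theta(m_\theta).
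$$
The function $s\mapsto\log s+\lambda/s$ is bounded below and tends to $+\infty$ at $0$ and at $\infty$. So on $\mathcal W_M$ the $\lambda_i$ lie in a compact subset of $(0,\infty)$, and $L_\theta(m_\theta)$ and $b$ are bounded. As $\|m_\theta\|\le\Delta$, the vector $\mu$ is bounded. The bound on $b$ keeps each $\|(I-P)v\|$, $P\in\mathcal P^*$, away from zero. Hence $\mathcal W_M$ is a closed subset of a compact subset of $\Theta$. ∎

### A.4. Averaging

In this subsection $H$ may be any continuous field. Fix a compact $K\subset\Theta$. Let $K'$ be its closed $r$-neighborhood, with $r>0$ so small that $K'\subset\Theta$.

**Lemma A.3.** *There is $C>0$ such that on every path, for all large $t$ with $\theta_t\in K$, there is no projection at time $t+1$, $\|\theta_{t+1}-\theta_t\|\le C\gamma_{t+1}$, and the segment $[\theta_t,\theta_{t+1}]$ lies in $K'$.*

*Proof.* Let $C$ bound $\|H\|$ on $\mathbb X\times K$. Once $C\gamma_{t+1}\le r$, the candidate issued from $\theta_t\in K$ lies in $K'$, as does the segment joining them. By (2.2), $K'\subset\mathcal K_q$ for some $q$. A candidate in $K'$ causes a projection only while $\psi<q$, which happens at most $q$ times. ∎

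**Lemma A.4.** *Let $\theta\mapsto F_\theta$ be continuous from $\Theta$ to $\mathcal B$. Let $(a_t)$ be deterministic, with $\sum a_t^2<\infty$ and $a_{t+1}/a_t\to1$. Almost surely there is a sequence $\varepsilon_t\to0$ such that, as $t\to\infty$ along the times with $\theta_t\in K$,*
$$
a_{t+1}F_{\theta_t}(X_{t+1})+\varepsilon_{t+1}-\varepsilon_t=a_{t+1}\big(\pi_{\theta_t}(F_{\theta_t})+o(1)\big).\tag{A.2}
$$

*Proof.* Put $u_\theta=\sum_{n\ge1}(P_\theta^n-\pi_\theta)F_\theta$. By Proposition 3.1, the terms are continuous in $\theta$ and the series converges uniformly on compact sets. So $\theta\mapsto u_\theta\in\mathcal B$ is continuous, and
$$
P_\theta(F_\theta+u_\theta)=\pi_\theta(F_\theta)+u_\theta.
$$
It follows that
$$
\xi_{t+1}=\mathbf 1_{\{\theta_t\in K\}}\big[F_{\theta_t}(X_{t+1})+u_{\theta_t}(X_{t+1})-\pi_{\theta_t}(F_{\theta_t})-u_{\theta_t}(X_t)\big]
$$
are uniformly bounded martingale differences. Hence $\sum a_t\xi_t$ converges almost surely, and
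$$
\varepsilon_t=a_{t+1}u_{\theta_t}(X_t)\mathbf 1_{\{\theta_t\in K'\}}+\sum_{s>t}a_s\xi_s\longrightarrow0.
$$
For large $t$ with $\theta_t\in K$, Lemma A.3 gives $\theta_{t+1}\in K'$. The left side of (A.2) is then
$$
a_{t+1}\pi_{\theta_t}(F_{\theta_t})+\big(a_{t+2}u_{\theta_{t+1}}-a_{t+1}u_{\theta_t}\big)(X_{t+1}).
$$
The last term is $o(a_{t+1})$, because $a_{t+2}/a_{t+1}\to1$, $\|\theta_{t+1}-\theta_t\|\le C\gamma_{t+1}\to0$, and $u$ is bounded and uniformly continuous on $K'$. ∎

### A.5. Proof of Theorem 3.2

Let $M$ be an integer, $K=\mathcal W_M$, and $F_\theta=\langle\nabla w(\theta),H(\cdot,\theta)\rangle$, so that $\pi_\theta(F_\theta)=-D(\theta)$. By Lemma A.3 and the uniform continuity of $\nabla w$ on $K'$,
$$
w(\theta_{t+1})-w(\theta_t)=\gamma_{t+1}\big(F_{\theta_t}(X_{t+1})+o(1)\big)
$$
along the times with $\theta_t\in K$. Apply Lemma A.4 with $a_t=\gamma_t$, and put $W_t=w(\theta_t)+\varepsilon_t$. Then $W_t-w(\theta_t)\to0$, and
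$$
W_{t+1}-W_t=-\gamma_{t+1}\big(D(\theta_t)+o(1)\big)\quad\text{along the times with }\theta_t\in\mathcal W_M.\tag{A.3}
$$
Almost surely, such a sequence $(W_t)$ exists for every integer $M$. Fix a path with this property. The rest of the proof is deterministic.

*Step 1: $w(\theta_t)$ has a limit $w^\star\in(-\infty,+\infty]$.* Suppose that $\liminf w(\theta_t)<a<\limsup w(\theta_t)$, and take $M>a$. There are infinitely many $t$ with $W_t\le a<W_{t+1}$, and $\theta_t\in\mathcal W_M$ for all large such $t$. Along these times, (A.3) gives $W_{t+1}-W_t\to0$, so $w(\theta_t)\to a$. Since the increments are positive and $D\ge0$, it also gives $D(\theta_t)\to0$. A limit point of these $\theta_t$ in the compact set $\mathcal W_M$ shows that $a\in w(\mathcal L)$.

Thus $w(\mathcal L)$ contains the open interval between the lower and upper limits. By Assumption 2 the two limits agree. They are not $-\infty$, because $w$ is continuous with compact level sets.

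*Step 2: projections and stability.* If $w^\star=+\infty$, the path visits $\theta_0$ only finitely often, so there are finitely many projections. The path then stays in one set $\mathcal K_q$, which is impossible if that set is compact. If $w^\star<\infty$, the path stays in some $\mathcal W_M$, and there are finitely many projections by Lemma A.3.

*Step 3: limit points.* Let $w^\star<\infty$, and take $M$ such that the path stays in $\mathcal W_M$. Then $W_t\to w^\star$. Suppose that a limit point $\vartheta$ has $D(\vartheta)>0$. Choose $\kappa,\delta>0$ such that $D\ge2\kappa$ on the ball $B(\vartheta,2\delta)\subset\Theta$. For large $t$ with $\theta_t$ in this ball, (A.3) and Lemma A.3 give
$$
W_t-W_{t+1}\ \ge\ \kappa\gamma_{t+1}\ \ge\ (\kappa/C)\,\|\theta_{t+1}-\theta_t\|.
$$
As $\sum\gamma_t=\infty$, the path cannot remain in the ball forever. It therefore travels infinitely often from $B(\vartheta,\delta)$ to the outside of $B(\vartheta,2\delta)$. Each late trip lowers $W_t$ by at least $\kappa\delta/C$, which contradicts the convergence of $W_t$.

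So every limit point lies in $\mathcal L_{w^\star}$. Since the path stays in a compact set, this proves (2). ∎

### A.6. Proof of Theorem 3.3

The event $\Omega_{\rm st}$ is the union, over integers $M$, of the events $\{\theta_t\in\mathcal W_M\text{ for all }t\}$. On such an event, Lemma A.4 with $F_\theta=f$ and $a_t=1/t$ gives, almost surely,
$$
f(X_t)-\pi_{\theta_{t-1}}(f)=t(\varepsilon_{t-1}-\varepsilon_t)+o(1).
$$
The series $\sum(\varepsilon_{t-1}-\varepsilon_t)$ converges, so Kronecker's lemma gives the first claim. The second follows from the continuity of $\theta\mapsto\pi_\theta$. ∎

### A.7. Proof of Theorem 3.4

Fix $n\ge1$ and put
$$
\eta_{t,n}=\|P_{\theta_t}^n-\pi_{\theta_{t+n}}\|+\sum_{j=0}^{n-1}\|P_{\theta_{t+j}}-P_{\theta_t}\|\ \le\ 2n+2.
$$
Let $\|f\|_\infty\le1$, $g_j=P_{\theta_t}^{n-j}f$ and $Y=f(X_{t+n})-\pi_{\theta_{t+n}}(f)$. Then
$$
Y=(P_{\theta_t}^n-\pi_{\theta_{t+n}})f(X_t)+\sum_{j=0}^{n-1}\big[g_{j+1}(X_{t+j+1})-g_j(X_{t+j})\big].
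$$
Given $\mathcal F_{t+j}$, the $j$th bracket has mean $(P_{\theta_{t+j}}-P_{\theta_t})g_{j+1}(X_{t+j})$. Hence $|\mathbb E[Y\,|\,\mathcal F_t]|\le\mathbb E[\eta_{t,n}\,|\,\mathcal F_t]$. With $Z_t=\mathbb P(A\,|\,\mathcal F_t)$, this gives $|\mathbb E[YZ_t]|\le\mathbb E[\eta_{t,n}Z_t]$, and so
$$
|\mathbb E[Y\mathbf 1_A]|\le\mathbb E[\eta_{t,n}\mathbf 1_A]+(2n+4)\,\mathbb E|Z_t-\mathbf 1_A|.
$$
The right side does not depend on $f$, and its last term tends to zero by Lévy's theorem.

On $\Omega_{\rm st}$, Lemma A.3 gives $\theta_{t+1}-\theta_t\to0$. Proposition 3.1(2) and (3) then give $\eta_n:=\limsup_t\eta_{t,n}\le2(1-\rho)^n$, where $\rho>0$ depends on the path but not on $n$. By Fatou's lemma for bounded variables,
$$
\limsup_{t\to\infty}\ \sup_{\|f\|_\infty\le1}\big|\mathbb E\big[(f(X_t)-\pi_{\theta_t}(f))\mathbf 1_A\big]\big|\le\mathbb E[\eta_n\mathbf 1_A].
$$
As $n\to\infty$, the right side tends to zero by dominated convergence. This is the first claim. For $A=\{\lim_s\theta_s=\theta^\star\}$ we also have $\mathbb E[\|\pi_{\theta_t}-\pi_{\theta^\star}\|\mathbf 1_A]\to0$, which gives the second. ∎

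### A.8. Proof of Proposition 3.5

(1) Let $h^-$ be the mean field with $-p$ in place of $p$. At a zero of $h^-$,
$$
m_\theta=\mu+p,\qquad\Sigma=S_\theta+pp^T+p\mu^T+\mu p^T.
$$
Put $s=v^T\mu=v^T\Sigma v$, which is positive because $v\ne0$ on $\Theta$. Since $v^Tp=2b$, the two equations give
$$
s=v^Tm_\theta-2b\le\Delta\|v\|,\qquad s=v^TS_\theta v+4b^2+4bs.
$$
The second gives $4b<1$ and $s\ge\lambda\|v\|^2$, with $\lambda$ as in the proof of Lemma A.2. Hence $\|v\|\le\Delta/\lambda$. As $\|(I-P)v\|\le2\|v\|$,
$$
1>4b\ge\frac{\alpha}{2\|v\|^2}\ge\frac{\alpha\lambda^2}{2\Delta^2}.
$$
So $h^-$ has no zero when $\alpha\ge2\Delta^2/\lambda^2$.

By (A.1), $\nabla(w_0-b)=-G_\theta h^-$. The derivation of (A.3) therefore applies on any compact set, with $w_0-b$ in place of $w$ and the positive continuous function $\langle G_\theta h^-,h^-\rangle$ in place of $D$. Almost surely on $\Omega_{\rm st}$, it gives $(w_0-b)(\theta_t)\to-\infty$. This is impossible on a compact set, so $\mathbb P(\Omega_{\rm st})=0$.

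(2) Let $d=3$ and $\mathcal P=\{I,P\}$, with $P$ a transposition. Use orthonormal coordinates $y$ in which $P=\operatorname{diag}(1,1,-1)$; the formulas of Section 2 are unchanged. Let $\pi$ be uniform on $\Gamma\times[-1,1]$, where $\Gamma$ is the cusp $\{0\le y_1\le1,\ 0\le y_2\le y_1^2\}$. Take
$$
X_0=\mu_0=(0,0,1),\qquad\Sigma_0=I,\qquad\alpha=c=\delta_0=1,\qquad\gamma_t=(t+1)^{-3/4}<2/3\quad(t\ge1).
$$
As long as all proposals are rejected, $\mu_t=(0,0,m_t)$ and $\Sigma_t=\operatorname{diag}(\sigma_t^2,\sigma_t^2,s_t)$. Here $\sigma_t^2=\prod_{j=1}^t(1-\gamma_j)$, and $(m,s)$ is updated by
$$
m\leftarrow m+\gamma\Big(1-m+\frac{s^3}{4m^3}\Big),\qquad s\leftarrow s+\gamma\Big((1-m)^2-s-\frac{s^3}{2m^2}\Big).
$$
For $\gamma<2/3$ this map preserves the region $1\le m\le2$, $0<s\le1$. In that region $\|(I-P)v\|=2m/s\ge2$, so no projection occurs.

An acceptance at time $t+1$ requires $0\le Z_2\le\sigma_tZ_1^2$, for independent standard Gaussian variables $Z_1,Z_2$. This has probability at most $\sigma_t/2$. Since $\sum\sigma_t<\infty$, the chain never moves with probability at least $\prod_t(1-\sigma_t/2)>0$. On that event $\sigma_t\to0$, so $\mathbb P(\Omega_{\rm st})<1$.

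It remains to check that $w(\mathcal L)$ is finite. The difference $L_\theta(Py)-L_\theta(y)$ is $y_3$ times an affine function of $(y_1,y_2)$, with coefficients rational in $\theta$. The moments of $\pi_\theta$ are therefore sums of integrals of polynomials over intersections of $\Gamma$ with half-planes. Integrating in $y_2$ between polynomial graphs, and then in $y_1$ between roots of polynomials of degree at most two, shows that these moments are semialgebraic in $\theta$. Hence $\mathcal L$ is semialgebraic. Every semialgebraic set is a finite union of connected smooth submanifolds [7, Section 2.9]. On each of these $w$ is constant, because $\nabla w=0$ on $\mathcal L$. ∎
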